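# When Is the Radon Barycenter a Function?

Claude

*Autonomous unpublished manuscript*

**Abstract** The Radon barycenter of probability measures on $\mathbb R^d$ is obtained by averaging their projections in the 1-D Wasserstein sense and inverting the Radon transform. The inversion costs $(d-1)/2$ derivatives, and the result is defined only as a distribution. We ask when it is a function. For $d\le5$, we prove that the Radon barycenter of finitely many square integrable densities is a square integrable, possibly signed, function. The exponent 2 cannot be lowered: for each $d\ge2$, two densities lying in every $L^p$, $p<2$, can have a barycenter that is not even locally a measure. In every dimension, the barycenter of smooth compactly supported densities belongs to $H^\sigma$ for all $\sigma<5/2$, and the number $5/2$ cannot be increased. The proofs rest on Sobolev bounds for Wasserstein barycenters on the line that allow the densities to vanish.

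**Keywords** Optimal transport · Radon transform · Barycenter of measures · Sobolev regularity

## 1 Introduction

On the line, a Wasserstein barycenter is computed by averaging quantile functions. Bonneel, Rabin, Peyré and Pfister [2] use this to average images: they apply the 1-D formula to each projection and reconstruct the result by tomography. Their algorithm returns a picture, but the object it approximates, the Radon barycenter, is defined in [2] as a distribution. We ask whether that distribution is actually a function.

There is reason to doubt it. The projections of an $L^2$ function have $(d-1)/2$ derivatives on average, and a reconstruction in $L^2$ needs all of them. Between these two steps, the projections are moved by transport maps that can have infinite slope, or jump, wherever a density vanishes. We show that a substantial amount of smoothness nevertheless survives.

### 1.1 Previous work

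*Radon barycenters.* For two inputs, the construction of [2] is also linear interpolation for the Radon cumulative distribution transform [9]. Later theoretical work concerns positivity. Park and Slepčev [16] and Kitagawa and Takatsu [8] show that sliced Wasserstein space is not geodesic, so the Radon barycenter need not be a probability measure. Hopper [7] gives nontrivial pairs for which it is one. We know of no earlier general condition ensuring that it is a function.

*Regularity of Wasserstein barycenters.* McCann [14] and Agueh and Carlier [1] bound Lebesgue norms of interpolants and barycenters. Applied to each projection, these bounds only place the Radon barycenter of $L^2$ densities in $H^{-(d-1)/2}$. On the line, Carrillo and Slepčev [4] exhibit displacement convex functionals of first order, and Zobel and Munk [20] study shape constraints such as unimodality. We need fractional and higher derivatives, with no lower bound on the densities.

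*Inequalities for nonnegative functions.* Quotients such as $g'^2/g$ are controlled by the inequalities of Glaeser [5] and Maz'ya [13]; see also [11]. Proposition 3 belongs to this tradition, and we do not claim it as new. Its proof uses a pointwise interpolation in the style of Hedberg [6] and the splitting argument of Bourdaud and Meyer [3]. Proposition 1 borrows the idea of nonlinear interpolation [19]. The example in Theorem 5 is modelled on the failure of $L^p$ bounds for waves [12].

### 1.2 Contributions

We first prove that the 1-D Wasserstein barycenter preserves $H^s$ for $0\le s<5/2$ (Theorem 1). It follows that the Radon barycenter of $L^2$ densities is in $L^2$ for $d\le5$. The same conclusion holds in all dimensions for finite sums of functions comparable to log-concave ones, which include all voxel images (Theorem 2). In the plane, the barycenter is also continuous with respect to its inputs in $L^2$ (Corollary 1).

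A single projection can lose all smoothness beyond $5/2$ derivatives, which is fewer than reconstruction needs in high dimension. For smooth compactly supported inputs, we show that the directions where this happens are rare enough to recover the full $(d-1)/2$ derivatives. The barycenter then lies in $H^\sigma$ for all $\sigma<5/2$, whatever the dimension (Theorem 3).

Theorems 4 and 5 show that the exponents $5/2$ and $2$ are sharp. We do not settle the case of arbitrary $L^2$ inputs for $d\ge6$, nor the endpoint $\sigma=5/2$.

### 1.3 Notations

The index set $I$ is finite, and the weights $\lambda_i>0$ sum to 1. We write $\mathrm d\theta$ for the uniform probability on $\mathbb S^{d-1}$ and set $\Omega^d=\mathbb R\times\mathbb S^{d-1}$. The integral of $f$ over the hyperplane $\{\langle x,\theta\rangle=t\}$ is $R_\theta f(t)$. The centered Gaussian density of covariance $\tau^2\mathrm{Id}$ is $\gamma_\tau$, and $\gamma=\gamma_1$.

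With $\hat f(\xi)=\int f(x)e^{-\mathrm i\langle x,\xi\rangle}\mathrm dx$, we set
$$|f|_s^2=\int|\xi|^{2s}|\hat f(\xi)|^2\,\mathrm d\xi\qquad(s\ge0).$$
If $\hat f$ is bounded, then $f\in H^s$ exactly when $|f|_s<\infty$. The symbol $\lesssim$ hides a multiplicative constant.

## 2 Wasserstein Barycenters on $\mathbb R$

Given probability densities $g_i$ on $\mathbb R$ with quantile functions $Q_i$, let $\bigoplus_i g_i$ be the measure with quantile function $\sum_iQ_i$. We identify it with its density. The Wasserstein barycenter of densities $f_i$ is $\bigoplus_i g_i$ for the dilates
$$g_i(t)=\lambda_i^{-1}f_i(t/\lambda_i),\qquad |g_i|_s^2=\lambda_i^{-1-2s}|f_i|_s^2.\tag{1}$$
We keep this as the definition when second moments are infinite. The results of this section are proved in Appendix A.

### 2.1 At Most One Derivative

The first proposition controls roughness at each scale $\tau>0$, as measured by
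$$K_\tau(g)^2=\int\min(1,\tau^2\omega^2)\,|\hat g(\omega)|^2\,\mathrm d\omega .$$

**Proposition 1.** *Let $g_i\in L^2(\mathbb R)$ be probability densities and $g=\bigoplus_ig_i$. Then $K_\tau(g)^2\le4\sum_iK_\tau(g_i)^2$ for all $\tau>0$. Consequently $|g|_s^2\le4\sum_i|g_i|_s^2$ for $0\le s\le1$.*

### 2.2 More Than One Derivative

Higher derivatives of the barycenter involve divisions by the input densities. For $s>1$ and $g\ge0$, define
$$N_sg=\frac{|g'|^s}{g^{s-1}}\ \text{ on }\{g>0\},\qquad N_sg=0\ \text{ elsewhere}.$$
Since $g'=0$ almost everywhere on $\{g=0\}$, Hölder's inequality gives
$$N_s(g+\tilde g)\le N_sg+N_s\tilde g,\qquad N_s(g\star\gamma_\tau)\le(N_sg)\star\gamma_\tau.\tag{2}$$
This one quantity accounts for all the divisions.

**Proposition 2.** *Let $s>1$, let $g_i\in H^s(\mathbb R)$ be probability densities, and let $g=\bigoplus_ig_i$. Then*
$$|g|_s^2\le C(s,|I|)\sum_i\big(|g_i|_s^2+\|N_sg_i\|_2^2\big).$$

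The next proposition gives two situations where the extra term is harmless.

**Proposition 3.** *Let $s>1$ and $0\le g\in H^s(\mathbb R)$.*

*(a) If $s<5/2$, then $\|N_sg\|_2\le C(s)|g|_s$.*

*(b) If, for almost every $t$, one has $g\le\kappa g(t)$ on one of the two half-lines ending at $t$, then $\|N_sg\|_2\le C(s,\kappa)|g|_s$.*

Propositions 1, 2 and 3(a), together with (1), give the following theorem.

**Theorem 1.** *Let $0\le s<5/2$. The Wasserstein barycenter $f$ of probability densities $f_i\in H^s(\mathbb R)$ satisfies*
$$|f|_s^2\le C(s,|I|)\sum_i\lambda_i^{-1-2s}|f_i|_s^2 .$$

## 3 Radon Barycenters

### 3.1 Fourier Description

Let $\mu_i$ be probability measures on $\mathbb R^d$, and let $Q_i^\xi$ be the quantile function of $\langle x,\xi\rangle$ under $\mu_i$. Let $\nu^\theta$ be the 1-D barycenter of the projections in direction $\theta$. The Radon barycenter of [2] is $B=R^+\nu$, where $R^+$ is filtered back-projection. By the Fourier slice theorem [15], it is the tempered distribution with $\hat B(r\theta)=\widehat{\nu^\theta}(r)$, that is,
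$$\hat B(\xi)=\int_0^1\exp\Big(-\mathrm i\sum_i\lambda_iQ_i^\xi(u)\Big)\mathrm du.\tag{3}$$
This function is continuous and bounded by 1. Polar coordinates give, for $\sigma\ge0$ and $f\in L^1(\mathbb R^d)$,
$$|B|_\sigma^2=c_d\int|\nu^\theta|_s^2\,\mathrm d\theta,\qquad |f|_\sigma^2=c_d\int|R_\theta f|_s^2\,\mathrm d\theta,\qquad s=\sigma+\frac{d-1}2.\tag{4}$$
The results of this section are proved in Appendix B.

### 3.2 Square Integrable Inputs

We call $v$ *nearly log-concave* if $\varphi/\kappa\le v\le\varphi$ for some integrable log-concave function $\varphi$ and some $\kappa\ge1$.

**Theorem 2.** *Let $\sigma\ge0$, and let $B$ be the Radon barycenter of probability densities $f_i\in H^\sigma(\mathbb R^d)$.*

*(a) If $\sigma<3-d/2$, then*
$$|B|_\sigma^2\le C(d,\sigma,|I|)\sum_i\lambda_i^{-d-2\sigma}|f_i|_\sigma^2 .$$
*In particular, for $d\le5$ the Radon barycenter of $L^2$ densities is in $L^2$. For $d\le3$ and $\sigma=0$, one can take $C=4$.*

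*(b) For any $d$ and $\sigma$, if each $f_i$ is a finite sum of nearly log-concave functions in $H^\sigma$, then $B\in H^\sigma$.*

With $\sigma=0$, part (b) covers voxel images, including those with empty voxels. It also covers densities supported on a convex body and bounded above and below on it. For finite mixtures of nondegenerate Gaussians it applies to every $\sigma$, so their barycenter is smooth.

In the plane, the bound at each scale also gives stability.

**Corollary 1.** *For $d=2$ and fixed weights, the Radon barycenter is a continuous map from families of $L^2$ probability densities to $L^2(\mathbb R^2)$.*

Thus the barycenters of finer and finer pixel averages of the inputs converge in $L^2$. This concerns the discretization of the inputs, and not that of the Radon transform.

### 3.3 Smooth Inputs

Proposition 3(a) stops at $5/2$ because $N_s(t^2)$ is a multiple of $|t|^{2-s}$. However, a projection of a nonnegative function can nearly vanish only if the function is small along a whole hyperplane. For smooth functions this is a rare event, and averaging over directions raises the threshold.

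**Proposition 4.** *Let $d\ge2$ and $0\le f\in C_c^\infty(\mathbb R^d)$. Then*
$$\int\|N_sR_\theta f\|_2^2\,\mathrm d\theta<\infty\qquad\text{for }1<s<\frac52+\frac{d-1}2 .$$

The gain equals the cost of the inversion in (4).

**Theorem 3.** *For every $d\ge1$, the Radon barycenter of probability densities in $C_c^\infty(\mathbb R^d)$ belongs to $H^\sigma$ for all $\sigma<5/2$.*

By the Sobolev embedding, such a barycenter is continuous for $d\le4$ and of class $C^1$ in the plane.

## 4 Sharpness of the Exponents

Both examples use two inputs with equal weights. They are constructed in Appendix C. The first shows that $5/2$ cannot be increased in Theorem 1 or Theorem 3.

**Theorem 4.** *For every $d\ge1$, there are two probability densities in $C_c^\infty(\mathbb R^d)$ whose Radon barycenter belongs to no $H^\sigma$ with $\sigma>5/2$.*

The second shows that, just below $L^2$, the barycenter can cease to be a function.

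**Theorem 5.** *For every $d\ge2$, there are compactly supported probability densities $f_1\in\bigcap_{1\le p<2}L^p(\mathbb R^d)$ and $f_2\in C_c^\infty(\mathbb R^d)$ whose Radon barycenter does not agree with a finite signed measure on any neighborhood of the origin.*

This contrasts with the Wasserstein barycenter, which is bounded as soon as one input is [1].

## 5 Conclusion

In dimensions 2 to 5, the smallest Lebesgue exponent that forces the Radon barycenter to be a function is 2. For smooth compactly supported inputs, the critical Sobolev exponent is $5/2$ in every dimension.

For general $L^2$ inputs and $d\ge6$, Proposition 2 shows that it would suffice to prove
$$\int\|N_{(d-1)/2}R_\theta f\|_2^2\,\mathrm d\theta\lesssim\|f\|_2^2\qquad(f\ge0).$$
This inequality no longer involves optimal transport. We leave it open.

## A Proofs of Section 2

**Reduction to positive smooth densities.** In Propositions 1 and 2, replace $g_i$ by $g_i\star\gamma_\varepsilon$. The right-hand sides do not increase, by Plancherel's formula and (2). As $\varepsilon\to0$, the quantile functions converge almost everywhere, so $\hat g$ converges pointwise. By Fatou's lemma, we may therefore assume that the $g_i$ are smooth, bounded and positive.

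Put $Q=\sum_iQ_i$ and $T_i=Q_i\circ Q^{-1}$. The $T_i$ are increasing diffeomorphisms of $\mathbb R$ with $\sum_iT_i=\mathrm{Id}$. Conservation of mass gives
$$a_i:=T_i'=\frac g{g_i\circ T_i},\qquad\sum_ia_i=1,\qquad\frac1g=\sum_i\frac1{g_i\circ T_i}.\tag{5}$$

*Proof of Proposition 1.* Let $\tilde g_i=g_i\star\gamma_\tau$. Both $\|\tilde g_i-g_i\|_2$ and $\tau\|\tilde g_i'\|_2$ are at most $(2\pi)^{-1/2}K_\tau(g_i)$. Keeping the maps $T_i$ fixed, define
$$\frac1{\tilde g}=\sum_i\frac1{\tilde g_i\circ T_i},\qquad\tilde a_i=\frac{\tilde g}{\tilde g_i\circ T_i}\in(0,1].$$
Then (5) yields
$$\tilde g-g=\sum_ia_i\tilde a_i\,(\tilde g_i-g_i)\circ T_i,\qquad \tilde g'=\sum_ia_i\tilde a_i^2\;\tilde g_i'\circ T_i .$$
Apply Jensen's inequality with the weights $a_i$, and change variables using $a_i=T_i'$. This gives
$$\|\tilde g-g\|_2^2\le\sum_i\|\tilde g_i-g_i\|_2^2,\qquad\|\tilde g'\|_2^2\le\sum_i\|\tilde g_i'\|_2^2 .$$
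The first claim follows from $K_\tau(g)\le\sqrt{2\pi}\,(\|g-\tilde g\|_2+\tau\|\tilde g'\|_2)$.

For $0<s<1$, integrate it against $\tau^{-1-2s}\mathrm d\tau$. For $s=0$, let $\tau\to\infty$. For $s=1$, divide by $\tau^2$ and let $\tau\to0$. □

**Local seminorms.** Write $s=m+\alpha$, with $m$ an integer and $0<\alpha\le1$. For an interval $J$, put
$$[v]_{s,J}^2=\iint_{J\times J}\frac{|v^{(m)}(x)-v^{(m)}(y)|^2}{|x-y|^{1+2\alpha}}\,\mathrm dx\,\mathrm dy\quad(\alpha<1),\qquad [v]_{s,J}^2=\int_J|v^{(m+1)}|^2\quad(\alpha=1).$$
These squares are superadditive over disjoint intervals, and $[v]_{s,\mathbb R}=c_s|v|_s$ for $v\in L^2$. For $s>1$, the quantity $\|v\|_\infty+[v]_{s,(0,1)}$ is an equivalent norm on $H^s(0,1)$.

**Lemma 1.** *Let $s>1$, and let $F$ be a smooth increasing bijection of $[0,1]$ with $\frac12\le F'\le2$ and $\|F'\|_{H^s(0,1)}\le M$. Then $\|(F^{-1})'\|_{H^s(0,1)}\le C(s,M)$.*

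*Proof.* Repeated differentiation gives
$$(F^{-1})^{(m+1)}=(Z_0+Z_1F^{(m+1)})\circ F^{-1},$$
where $Z_0,Z_1$ are polynomials in $1/F',F'',\dots,F^{(m)}$. They are bounded in the algebra $H^1(0,1)$. Multiplication by an $H^1$ function and composition with a bi-Lipschitz map are bounded on $L^2(0,1)$ and $H^1(0,1)$, hence on $H^\alpha(0,1)$. So $(F^{-1})^{(m+1)}$ is bounded in $H^\alpha(0,1)$. □

*Proof of Proposition 2.* We cover the line by intervals on which all inputs are under control, estimate $g$ on each, and sum.

*Step 1: the covering.* For a positive smooth $v$ and a compact interval $J$, set
$$\rho(v,J)=\frac{\max_Jv-\min_Jv+|J|^{s-1/2}[v]_{s,J}}{\min_Jv}.$$
This is continuous and nondecreasing in $J$, and tends to 0 when $J$ shrinks to a point. For a density, it tends to infinity when $J$ exhausts $\mathbb R$. Let $r(t)\in(0,\infty)$ be the largest $r$ such that
$$\max_i\rho\big(g_i,T_i([t-r,t+r])\big)\le1 .\tag{6}$$
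Equality holds at $r=r(t)$. Monotonicity implies that $r$ is 1-Lipschitz.

Choose a maximal family of points $t_k$ such that the intervals of center $t_k$ and radius $r(t_k)/10$ are disjoint. Let $J_k$ have center $t_k$ and radius $r(t_k)$. By the Lipschitz property, the concentric intervals $\frac14J_k$ cover $\mathbb R$, and the $\frac12J_k$ have bounded overlap, with comparable lengths when they meet. There is thus a partition of unity $(\phi_k)$ subordinate to $(\frac12J_k)$ with $|\phi_k^{(j)}|\le C_j|J_k|^{-j}$.

*Step 2: the local estimate.* Put
$$J_{k,i}=T_i(J_k),\qquad c_{k,i}=\min_{J_{k,i}}g_i,\qquad c_k=\Big(\sum_i1/c_{k,i}\Big)^{-1}.$$
By (5) and (6), $c_k\le g\le2c_k$ on $J_k$.

Restrict $g$ to $J_k$ and $g_i$ to $J_{k,i}$. These restrictions have the same mass. Rescale each to a probability density on $[0,1]$, and call the cumulative functions $F$ and $F_i$. By (6), the $F_i$ satisfy the hypotheses of Lemma 1 with $M=M(s)$. Moreover,
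$$F^{-1}=\sum_i\frac{|J_{k,i}|}{|J_k|}F_i^{-1}$$
is a convex combination. Applying Lemma 1 to each $F_i$, and then to $F^{-1}$, bounds $F'$ in $H^s(0,1)$. Scaling back gives
$$|\phi_kg|_s^2\lesssim e_k:=c_k^2|J_k|^{1-2s}.$$
For each pair $(x,y)$, only boundedly many $\phi_kg$ contribute to the integrand defining $[g]_{s,\mathbb R}$. Hence $|g|_s^2\lesssim\sum_ke_k$.

*Step 3: comparison with the inputs.* Choose $i$ with $\rho(g_i,J_{k,i})=1$. Since $c_k\le c_{k,i}$ and $|J_k|\ge|J_{k,i}|$, we have $e_k\le c_{k,i}^2|J_{k,i}|^{1-2s}$. Also, either
$$|J_{k,i}|^{s-1/2}[g_i]_{s,J_{k,i}}\ge\frac{c_{k,i}}2\qquad\text{or}\qquad\int_{J_{k,i}}|g_i'|\ge\frac{c_{k,i}}2 .$$
In the second case, use Hölder's inequality with exponent $2s$ and the bound $g_i\le2c_{k,i}$. In both cases,
$$e_k\lesssim\sum_i\Big([g_i]_{s,J_{k,i}}^2+\int_{J_{k,i}}(N_sg_i)^2\Big).\tag{7}$$

*Step 4: summation.* The full intervals $J_k$ need not have bounded overlap. Given any finite subfamily, select a shortest interval, discard those meeting it, and repeat.

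If $J_k$ is discarded because of a selected $J_l$, then $c_k\le2c_l$ and $|J_k|\ge|J_l|$. For each $j\ge0$, only boundedly many such $J_k$ have length in $[2^j|J_l|,2^{j+1}|J_l|)$, because the intervals $\frac1{10}J_k$ are disjoint. The intervals discarded because of $J_l$ therefore contribute at most
$$Ce_l\sum_{j\ge0}2^{j(1-2s)}\lesssim e_l .$$
The selected intervals are disjoint, and so are their images under each $T_i$. Summing (7) over them completes the proof. □

*Proof of Proposition 3.* Let $v=g^{(m)}$. For $\alpha<1$, put
$$M(t)^2=\int|v(t+y)-v(t)|^2|y|^{-1-2\alpha}\,\mathrm dy.$$
For $\alpha=1$, let $M$ be the uncentered Hardy–Littlewood maximal function of $v'$. In both cases $\|M\|_2\lesssim[g]_{s,\mathbb R}$.

For almost every $t$, let $\Pi_t$ be the Taylor polynomial of degree $m$ of $g$ at $t$. The integral form of the remainder gives, for $h>0$,
$$|g(t\pm h)-\Pi_t(\pm h)|\le h^{m-1}\int_0^h|v(t\pm y)-v(t)|\,\mathrm dy\le M(t)h^s.\tag{8}$$

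*Proof of (b).* By (8), $|\Pi_t|\le\kappa g(t)+M(t)h^s$ on $[0,h]$ or on $[-h,0]$. Markov's inequality for polynomials gives
$$|g'(t)|\lesssim\frac{g(t)+M(t)h^s}h\qquad\text{for all }h>0.\tag{9}$$
Optimizing in $h$ yields $N_sg\lesssim M$. This argument only requires $g\in H^s_{\rm loc}$ and $[g]_{s,\mathbb R}<\infty$.

*Proof of (a).* If $s\le2$, then $m=1$, and (9) follows directly from (8) and $g(t\pm h)\ge0$.

Let $2<s<5/2$, so that $\alpha<1/2$. Let $W$ be a component of the open set $\{g'\ne0\}$. Define
$$G_W(t)=\int_{-\infty}^t|g'|\mathbf 1_W\ \text{ if }g'>0\text{ on }W,\qquad G_W(t)=\int_t^\infty|g'|\mathbf 1_W\ \text{ otherwise}.$$
This function is monotone and nonnegative. On $W$ it satisfies $G_W\le g$ and $G_W'=g'$. Since $g'$ vanishes at the finite endpoints of $W$, we have $G_W''=g''\mathbf 1_W$. The argument for (b) gives
$$\int_W(N_sg)^2\le\int(N_sG_W)^2\lesssim[g''\mathbf 1_W]_{\alpha,\mathbb R}^2 .$$

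For $\alpha<1/2$, extension by zero is bounded from $H^\alpha$ of an interval or a half-line to $H^\alpha(\mathbb R)$ [10, Chap. 1, §11]. If $W$ is bounded, then $\int_Wg''=0$. Poincaré's inequality and scaling then give
$$[g''\mathbf 1_W]_{\alpha,\mathbb R}\lesssim[g'']_{\alpha,W},$$
uniformly in $W$. If $W$ is a half-line, the same bound holds, because the $L^2$ term of the norm disappears under dilation. The case $W=\mathbb R$ is impossible, since $g$ tends to 0 at both ends. Summing over $W$ proves (a). □

## B Proofs of Section 3

*Proof of Theorem 2.* Let $s=\sigma+(d-1)/2$. By (4), $R_\theta f_i\in H^s$ for almost every $\theta$. The hypothesis of (a) means $s<5/2$. Apply Theorem 1, or Proposition 1 if $s\le1$, and integrate in $\theta$.

For (b), we may assume $s>1$. Let $\varphi/\kappa\le v\le\varphi$ be one of the summands. Then $R_\theta\varphi/\kappa\le R_\theta v\le R_\theta\varphi$. Marginals of log-concave functions are log-concave [17], hence unimodal. So Proposition 3(b) applies to $R_\theta v$ for almost every $\theta$, with the same $\kappa$. Conclude with (2), Proposition 2 and (4). □

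*Proof of Corollary 1.* Let $f_i^n\to f_i$ in $L^2$, all being probability densities. The corresponding measures converge weakly, so $\hat B_n\to\hat B$ pointwise and boundedly by (3). It remains to control high frequencies.

The integral $\int_0^{1/\Lambda}\min(1,\tau^2\omega^2)\tau^{-2}\mathrm d\tau$ is comparable to $|\omega|\min(1,|\omega|/\Lambda)$. Proposition 1 and polar coordinates therefore give
$$\int_{|\xi|>\Lambda}|\hat B_n|^2\le C(\lambda)\sum_i\int\min(1,|\xi|/\Lambda)\,|\hat f_i^n|^2 .$$
The right-hand side tends to 0 as $\Lambda\to\infty$, uniformly in $n$. □

**Preparatory results for Proposition 4.** For a polynomial $P\ge0$ on $\mathbb R^d$, write
$$R_\theta(P\gamma)(t)=\gamma(t)\,p(t,\theta),\qquad p(t,\theta)=\mathbb E\,P(t\theta+Z),$$
where $Z$ is a standard Gaussian vector in $\theta^\perp$. Primes denote derivatives in $t$. In the next two lemmas, $d\ge2$, the degree of $P$ is at most $D$, and constants depend only on $d$ and $D$.

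**Lemma 2.** *For $L\ge1$ and $h>0$, the set $\{(t,\theta):|t|\le L,\ h|p'|>p\}$ has measure at most $CL^Ch^d$.*

*Proof.* By permuting and reflecting coordinates, it suffices to treat $\theta_d\ge d^{-1/2}$. The hyperplane is then the graph of the affine function
$$a(x')=\frac{t-\langle\theta',x'\rangle}{\theta_d},\qquad x'\in\mathbb R^{d-1},$$
where $\theta=(\theta',\theta_d)$. The map from $(t,\theta)$ to the $d$ coefficients of $a$ is injective, with Jacobian bounded below. It is thus enough to bound the volume of the corresponding set of functions $a$.

Let $\|\cdot\|$ be the supremum norm on the unit ball of $\mathbb R^{d-1}$, and put
$$U_a(x')=P(x',a(x')),\qquad V_a(x')=\partial_dP(x',a(x')).$$
The first $d-1$ coordinates of $t\theta+Z$ form a Gaussian vector with mean of norm at most $L$ and covariance between $\mathrm{Id}/d$ and $\mathrm{Id}$. On the hyperplane, $\partial_jP=\partial_jU_a-(\partial_ja)V_a$ for $j<d$. Since $U_a\ge0$, equivalence of norms on polynomials gives
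$$p\gtrsim L^{-D}\|U_a\|,\qquad|p'|\lesssim L^D(\|U_a\|+\|V_a\|).$$
Put $\delta=CL^{2D}h$, with $C$ large. If $\delta\ge1$, the lemma is trivial. Otherwise $h|p'|>p$ implies
$$\|U_a\|<\delta\|V_a\|.\tag{10}$$

Suppose that $a_0,\dots,a_D$ satisfy (10) and that $\|a_j-a_l\|>A\delta$ for $j\ne l$. Consider the product of all the nonzero polynomials $V_{a_j}$ and $a_j-a_l$, $j<l$. By compactness, its norm is at least $c=c(d,D)>0$ times the product of their norms. At a point $x'$ where it attains its norm, each factor thus has modulus at least $c$ times its own norm.

The one-variable polynomial $q=P(x',\cdot)$ and the points $y_j=a_j(x')$ then satisfy
$$|q(y_j)|<\frac\delta c|q'(y_j)|,\qquad|y_j-y_l|>cA\delta .$$
In particular $q$ is not constant. Since $q'(y)/q(y)$ is the sum of $1/(y-z)$ over the complex roots $z$, there is a root within $D\delta/c$ of each $y_j$. For $A=2D/c^2$, this gives $D+1$ distinct roots, which is impossible.

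The solutions of (10) are therefore covered by $D$ balls of radius $A\delta$. Their volume is $O(\delta^d)$. □

For real $f\in W^{1,1}(\mathbb R^d)$, define
$$E_h(f)=\int_{\Omega^d}\big(h|(R_\theta f)'|-R_\theta f\big)_+\,\mathrm dt\,\mathrm d\theta .$$
This functional is subadditive, positively homogeneous and translation invariant. It satisfies
$$E_h(f)\le\|f\|_1+h\|\nabla f\|_1,\qquad E_h\big(\tau^{-d}f(\cdot/\tau)\big)=E_{h/\tau}(f).\tag{11}$$

**Lemma 3.** *For $0<h\le1$, one has $E_h(P\gamma)\le Ch^{d+2}\int P\gamma$.*

*Proof.* Normalize $\int P\gamma=1$, so that the coefficients of $P$ are bounded. The integrand is $\gamma(t)(h|p'-tp|-p)_+$. Consider the region $L-1\le|t|\le L$, for an integer $L\ge1$.

If $hL>1/2$, the integrand is $\lesssim L^{D+1}\gamma(t)\lesssim h^{d+2}L^C\gamma(t)$.

If $hL\le1/2$, it is at most $\gamma(t)h|p'|$, and it vanishes unless $2h|p'|>p$. We have $p\le CL^D$, and Taylor's formula gives $0\le p+yp'+CL^Dy^2$ for $|y|\le1$. Optimizing in $y$ yields $p'^2\lesssim L^Dp$. Hence $h|p'|\lesssim L^Dh^2$ wherever $2h|p'|>p$, and Lemma 2 bounds the measure of this set by $CL^Ch^d$.

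In both cases the region contributes at most $Ch^{d+2}L^C\gamma(L-1)$. These bounds are summable in $L$. □

*Proof of Proposition 4.* Constants may now depend on $f$. Fix $q$ with $2s-2<q<d+2$. We first show that
$$E_h(f)\lesssim h^q\qquad(0<h\le1).\tag{12}$$
Let $D$ be even. Let $P_y(x)$ be the Taylor polynomial of $f$ at $y$ of degree $D-1$, plus $A|x-y|^D$. For $A$ large enough, and all $x,y$,
$$0\le P_y(x)-f(x)\lesssim|x-y|^D,\qquad|\nabla(P_y-f)(x)|\lesssim|x-y|^{D-1}.$$
In particular $P_y\ge0$. Let $Y$ be the unit neighborhood of the support of $f$. For $h\le\tau\le1$, put
$$f_\tau(x)=\int_YP_y(x)\gamma_\tau(x-y)\,\mathrm dy .$$
Then
$$f_\tau(x)-f(x)=\int_Y(P_y-f)(x)\gamma_\tau(x-y)\,\mathrm dy-f(x)\int_{Y^c}\gamma_\tau(x-y)\,\mathrm dy.$$
In $W^{1,1}$, the first term is $O(\tau^{D-1})$ and the second is exponentially small. Subadditivity, (11) and Lemma 3 give
$$E_h(f)\le E_h(f-f_\tau)+\int_YE_h\big(P_y\,\gamma_\tau(\cdot-y)\big)\mathrm dy\lesssim\tau^{D-1}+(h/\tau)^{d+2}.$$
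Take $\tau=h^\varepsilon$ with $\varepsilon=1-q/(d+2)$, and $D$ so large that $\varepsilon(D-1)\ge q$. This proves (12).

Now let $g(t,\theta)=R_\theta f(t)$ and $S_h=\{h|g'|>g>0\}$. Glaeser's inequality $g'^2\le2\|g''\|_\infty g$ shows that $g\lesssim h^2$ on $S_h$. Also $g\le(2h|g'|-g)_+$ on $S_h$. For $h\le1/2$, it follows that
$$\int_{S_h\setminus S_{h/2}}(N_sg)^2\lesssim h^{-2s}\int_{S_h}g^2\lesssim h^{2-2s}E_{2h}(f)\lesssim h^{q+2-2s}.$$
This is summable over $h=2^{-j}$, $j\ge1$. Outside $S_{1/2}$ we have $N_sg\le2^sg$, which is square integrable. □

*Proof of Theorem 3.* For $d=1$, use Theorem 1. For $d\ge2$, it suffices to treat $1<\sigma<5/2$. Apply Proposition 2 in each direction with $s=\sigma+(d-1)/2$, and integrate using (4) and Proposition 4. □

## C Proofs of Section 4

Both examples are sums of blocks of size $\ell_k=2^{-k-4}$ placed at the positions $y_k=2^{-k}$, $k\ge1$. The intervals $[y_k-4\ell_k,y_k+4\ell_k]$ are disjoint.

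*Proof of Theorem 4.* Choose even probability densities $\psi,\psi_0,\psi_1\in C_c^\infty(-1,1)$ that equal $t^2$, $0$ and $1$, respectively, on $[-\frac14,\frac14]$. Put $\varepsilon_k=e^{-k^3}/12$, and take masses $w_k$ proportional to $e^{-k^2}$ with sum 1. Define
$$\psi_{1,k}=\psi,\qquad\psi_{2,k}=(1-\varepsilon_k^2)\psi_0+\varepsilon_k^2\psi_1,\qquad\varphi_i(t)=\sum_k\frac{w_k}{\ell_k}\psi_{i,k}\Big(\frac{t-y_k}{\ell_k}\Big).$$
The $\varphi_i$ are smooth, because $w_k$ decays faster than any power of $\ell_k$. Let $f_i(x)=\varphi_i(x_1)\chi(x')$, where $\chi$ is an even smooth probability density supported in the unit ball of $\mathbb R^{d-1}$. For $d=1$, omit $\chi$.

Fix $k$, write $\varepsilon=\varepsilon_k$, and take $\xi=(1,\eta)$ with $|\eta|\le\varepsilon\ell_k$. The law of $\langle x,\xi\rangle$ under $f_i$ is $\varphi_i$ convolved with an even probability measure on $[-\varepsilon\ell_k,\varepsilon\ell_k]$. Write the variance of this measure as $v\varepsilon^2\ell_k^2$, with $v\in[0,1]$.

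The two laws have the same cumulative mass at $y_k$. At $y_k+\varepsilon\ell_kz$, for $|z|\le2$, their densities are
$$\frac{w_k\varepsilon^2}{\ell_k}(z^2+v)\qquad\text{and}\qquad\frac{w_k\varepsilon^2}{\ell_k}.$$
In this rescaled coordinate, equal quantiles match $z$ with $vz+z^3/3$. The barycenter therefore has density $(w_k\varepsilon^2/\ell_k)\,G_v(t)$ at $y_k+\varepsilon\ell_kt$, for $|t|\le1$, where
$$G_v\Big(\frac{z+vz+z^3/3}2\Big)=\frac{2(z^2+v)}{1+z^2+v}.$$
The function $G_v$ is analytic, bounded and nonconstant on $\mathbb R$, so it is not a polynomial on any interval. It depends smoothly on $v$. Hence $\min_{v\in[0,1]}[G_v]_{s,(-1,1)}>0$ for each $s>1$.

Replacing $\xi$ by $\theta=\xi/|\xi|$ is a dilation by a factor close to 1. These directions form a set of measure $\gtrsim(\varepsilon_k\ell_k)^{d-1}$. By (4), for $\sigma>5/2$,
$$|B|_\sigma^2\gtrsim(\varepsilon_k\ell_k)^{d-1}\Big(\frac{w_k\varepsilon_k^2}{\ell_k}\Big)^2(\varepsilon_k\ell_k)^{1-2s}\ge w_k^2\,\varepsilon_k^{5-2\sigma}.$$
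The right-hand side tends to infinity with $k$. □

*Proof of Theorem 5.* Put $\beta=(d-1)/2$. We arrange for $\hat B$ to have peaks along large paraboloids, higher than a finite measure allows.

*Step 1: one block.* Let $\psi$ be the probability density proportional to $e^{-1/(1-|x|^2)}$ on the unit ball. It is smooth, radial and log-concave. Let $X,X'$ be independent with density $\psi$, and let $Y=X_1$. Given $0<h_k\le1/2$, let $Y_k$ be the multiple of $h_k$ nearest to $Y$. Let $\psi_k$ be the density of
$$Y_ke_1+(h_k/k)X'.$$
It is supported in the ball of radius 2, and $\|\psi_k\|_\infty\lesssim k^dh_k^{1-d}$.

For the pair $(\psi_k,\psi)$, put $b_k(\xi)=\int_0^1e^{-\mathrm i(Q_1^\xi+Q_2^\xi)}\mathrm du$. A bounded perturbation of a random variable moves its quantiles by at most the same bound. Hence $b_k$ is 3-Lipschitz, and for $\xi_1>0$,
$$b_k(\xi)=\mathbb E\,e^{-\mathrm i(\xi_1Y_k+|\xi|Y)}+O(|\xi|h_k/k).$$

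Let $\Lambda_k=2\pi/h_k$, and let $\zeta$ lie on the paraboloid $\{\zeta_1+|\zeta|=1\}$, near its vertex $e_1/2$. Then
$$\zeta_1Y_k+|\zeta|Y=Y_k+|\zeta|(Y-Y_k),\qquad\Lambda_kY_k\in2\pi\mathbb Z.$$
As $h_k\to0$, the variable $(Y-Y_k)/h_k$ becomes uniform on $[-\frac12,\frac12]$ and independent of $Y$. Thus, for each fixed $\tau$,
$$b_k\big((\Lambda_k+\tau)\zeta\big)\longrightarrow\frac{\sin\pi|\zeta|}{\pi|\zeta|}\;\mathbb E\,e^{-\mathrm i\tau Y}.\tag{13}$$

For fixed $k$, the function $b_k$ decays faster than any power of $|\xi|$. Indeed, the projections of both inputs are finite sums of smooth log-concave functions. By (2) and Propositions 2 and 3(b), their barycenters are bounded in every $H^s$, uniformly in $\theta$, and they are supported in a fixed interval.

*Step 2: the inputs.* Take masses $w_k$ proportional to $h_k^\beta\log(1/h_k)$, with sum 1. Choose the $h_k\le e^{-k^2}$ inductively, decreasing so fast that
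$$\sum_{j>k}w_j=o(w_k),\qquad|b_j(\ell_j\xi)|\le h_k^\beta\quad\text{for }j<k\text{ and }|\xi|\ge1/h_k.\tag{14}$$
Set
$$f_1(x)=\sum_k\frac{w_k}{\ell_k^d}\,\psi_k\Big(\frac{x-y_ke_1}{\ell_k}\Big),\qquad f_2(x)=\sum_k\frac{w_k}{\ell_k^d}\,\psi\Big(\frac{x-y_ke_1}{\ell_k}\Big).$$
Then $f_2\in C_c^\infty$. The $k$-th term of $f_1$ has $L^p$ norm
$$\lesssim(k/\ell_k)^d\,h_k^{(d-1)(1/p-1/2)}\log(1/h_k),$$
which is summable for $1\le p<2$.

Let $b(\xi)=\hat B(2\xi)$, the Fourier transform of a dilate $\tilde B$ of $B$. In the cone $\xi_1\ge|\xi|/2$, the blocks of the two inputs project into the same disjoint intervals, with the same masses. In this cone, (3) therefore reads
$$b(\xi)=\sum_kw_k\tilde b_k(\xi),\qquad\tilde b_k(\xi)=e^{-2\mathrm iy_k\xi_1}b_k(\ell_k\xi).$$
By (14), $b=w_k(\tilde b_k+o(1))$ uniformly on the part of the cone where $|\xi|\ge1/h_k$.

*Step 3: localization.* Suppose that $\mu=\chi\tilde B$ is a finite measure for some $\chi\in C_c^\infty$ with $\chi(0)=1$. We have
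$$\hat\mu(\xi)=(2\pi)^{-d}\int b(\xi-z)\hat\chi(z)\,\mathrm dz.$$
Take $\xi=(\Lambda_k+\tau)\zeta/\ell_k$, with $\tau$ fixed and $\zeta$ near $e_1/2$. The range $|z|>|\xi|/10$ contributes $o(w_k)$, because $\hat\chi$ decays rapidly. On the remaining range, Step 2 applies. The Lipschitz constant of $\tilde b_k$ tends to 0, so $\hat\mu(\xi)=w_k(\tilde b_k(\xi)+o(1))$.

Translating and dilating $\mu$, we obtain measures $\mu_k$ with the same total variation and
$$\hat\mu_k\big((\Lambda_k+\tau)\zeta\big)=w_k\big[b_k\big((\Lambda_k+\tau)\zeta\big)+o(1)\big],\tag{15}$$
uniformly for $\zeta$ near $e_1/2$.

*Step 4: the contradiction.* Let $\varpi$ be a probability measure with smooth compactly supported density on a small piece of the paraboloid around $e_1/2$. The paraboloid has nonzero Gaussian curvature. The Fourier transform of any smooth compactly supported density on it is therefore $O(|x|^{-\beta})$ [18, Chap. VIII, §3]. It follows that
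$$|\partial_\Lambda^j\,\hat\varpi(\Lambda x)|\lesssim|x|^j(\Lambda|x|)^{-\beta}.$$
Let $\Delta$ be the forward difference of order $2d$ and step $\tau>0$ in the variable $\Lambda$. Using $j=0$ for $|x|\ge1$ and $j=2d$ for $|x|\le1$, we get $\sup_x|\Delta\hat\varpi(\Lambda x)|\lesssim\Lambda^{-\beta}$. Hence, at $\Lambda=\Lambda_k$,
$$\Delta\int\hat\mu_k(\Lambda\zeta)\,\mathrm d\varpi(\zeta)=\int\Delta\hat\varpi(\Lambda x)\,\mathrm d\mu_k(x)=O(h_k^\beta).$$
By (13) and (15), the left-hand side divided by $w_k$ tends to
$$\mathbb E\big[(e^{-\mathrm i\tau Y}-1)^{2d}\big]\int\frac{\sin\pi|\zeta|}{\pi|\zeta|}\,\mathrm d\varpi(\zeta).$$
The integral is positive. The expectation is asymptotic to $(-1)^d\tau^{2d}\,\mathbb E[Y^{2d}]$ as $\tau\to0$, so it is nonzero for a small fixed $\tau$. This gives $w_k=O(h_k^\beta)$, contradicting the choice of $w_k$. □
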